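# LEVEL SET RELAXATIONS AND THE SIZE OF QUASI-CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

Greenberg and Pierskalla [7] compared two ways of convexifying a function $f$. The second conjugate convexifies the epigraph and leads to Lagrangian duality. The normalized second quasi-conjugate convexifies each level set separately, leads to surrogate duality, and is always at least as close to $f$. On a finite set both have the same minimum as $f$, so what matters is how many constraints are needed to approximate them. For epigraphs this is the subject of extended formulations [5, 21]. For level sets, one adjoins the cutoff $f(x)\le t$ before lifting and then searches on $t$. This gives a quasi-convex program with the objective inside its constraint matrix, and lower bounds for extended formulations do not apply to it.

We prove nearly optimal lower bounds for such programs in $N$ binary variables. We allow any linear matrix inequality whose coefficients are affine in $t$ and in the weights of the instance, provided that the point representing a solution depends on neither. The size is the order of the matrix. There are three results.

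(a) For fixed $\varepsilon>0$, approximating weighted MAX 3-SAT within $7/8+\varepsilon$, or weighted MAX 3-XOR within $1/2+\varepsilon$, requires size $2^{\Omega(N/\log^2N)}$. So does approximating weighted MAX CUT within some fixed constant. Size $2^N$ suffices to solve these problems exactly.

(b) For constraint satisfaction problems, level set relaxations of polynomial size have no better worst-case guarantee than a fixed level of Lasserre's hierarchy with the cutoff adjoined.

(c) Level set relaxations can be much smaller than epigraph relaxations. On an explicit family of instances, a linear one of size $O(N^3)$ is exact, while a semidefinite epigraph relaxation needs size $2^{N^{\Omega(1)}}$ to achieve a small constant additive error.

The closest earlier work concerns epigraph relaxations, which are a special case. Lee, Raghavendra and Steurer [14], following [4], proved the analogue of (b). They obtained the bound $N^{\Omega(\log N/\log\log N)}$ for approximating MAX 3-SAT and $2^{\Omega(N^{2/13})}$ for exact semidefinite lifts of the cut polytope. Kothari, Meka and Raghavendra [12] obtained $2^{N^c}$, with a small $c>0$, for approximation by linear programs. These are the best bounds known to us, and (a) improves both semidefinite ones. Linear fractional objectives are treated in [2], and the cutoff is used with particular hierarchies in [10]. From [4, 14] we take the idea of planting a hard instance on a random set of variables, and from [14] the resulting reduction of degree. The main new tool is a decomposition of noisy matrix functions into squares.

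Section 2 defines the relaxations. Section 3 develops the decomposition, section 4 proves (a) and (b), and section 5 proves (c).

## 2. *Definitions and basic properties*

Let $\Omega_N=\{-1,1\}^N$, and let $E$ denote the uniform mean unless another distribution is indicated. A function on $\Omega_N$ is identified with its multilinear expansion $\sum_\alpha \hat f(\alpha)x^\alpha$. Products of vectors are taken coordinatewise, and $\log$ has base 2.

Fix a finite family $\mathcal P$ of functions $\{-1,1\}^k\to[0,1]$. A *term* $\phi_e$ is a member of $\mathcal P$ applied to $k$ distinct variables. An *instance* is a function $f_c=\sum_e c_e\phi_e$, with weights $c\ge0$, to be minimized. It is *normalized* if $\sum c_e=1$. In MAX 3-SAT, MAX 3-XOR and MAX CUT the terms are the indicators of violated clauses, violated parity equations and uncut edges.

**Definition :** A *level set relaxation* of size $r$ consists of points $y^x$ $(x\in\Omega_N)$, with affine hull $Y$, and a symmetric $r\times r$ matrix $M(c,t,y)$, affine in $(c,t)$ and in $y\in Y$ separately, such that

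$$c\ge0 \text{ and } f_c(x)\le t\quad\text{imply}\quad M(c,t,y^x)\succeq0 .$$

Its value is $v(f_c)=\inf\{t\mid M(c,t,y)\succeq0\text{ for some }y\in Y\}$. It is *linear* if $M$ is diagonal.

**Definition :** An *epigraph relaxation* of size $r$ consists of points $y^x$, an affine symmetric $r\times r$ matrix $P(y)$ with $P(y^x)\succeq0$, and affine functions $\ell_e$ with $\ell_e(y^x)=\phi_e(x)$. Its value is $v(f_c)=\inf\{\sum c_e\ell_e(y)\mid y\in Y,\ P(y)\succeq0\}$.

**Note :** No bound is placed on the dimension of $Y$ or on the magnitude of the coefficients.

**Theorem 1 :** These relaxations have the following properties.

(i) $v(f)\le\min f$, and some linear epigraph relaxation of size $2^N$ always gives equality.

(ii) An epigraph relaxation of size $r$ has the same values as some level set relaxation of size $r+1$.

(iii) For every level set relaxation there are positive semidefinite $P_0(x)$, $P_e(x)$, $Q(x)$ with
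$$M(c,t,y^x)=P_0(x)+\sum_e c_eP_e(x)+(t-f_c(x))\,Q(x).$$

(iv) Let $M'(y)$ be the coefficient of $t$ in $M$. Then $M\oplus M'$ is a level set relaxation, and its value is the infimum of the quasi-convex function $y\mapsto\inf\{t\mid M(c,t,y)\oplus M'(y)\succeq0\}$.

*Proof :* The inequality in (i) is immediate, and equality holds for the simplex with vertices $y^x$. For (ii) take $M=P(y)\oplus(t-\sum c_e\ell_e(y))$. For (iii), fix $x$ and use $c$ and $t-f_c(x)$ as coordinates. An affine matrix function that is positive semidefinite on an orthant has positive semidefinite coefficients. In (iv), $M'(y^x)=Q(x)\succeq0$, and the feasible sets are convex and increase with $t$. Q.E.D.

The program in (iv) is a generalized eigenvalue problem [1].

**Definition :** A real function $H$ on $\Omega_n$ is *$d$-positive* if $E[Hp^2]\ge0$ for all polynomials $p$ of degree at most $d$.

This condition involves only the coefficients $\hat H(\alpha)$ with $|\alpha|\le2d$. Taking $p=x^\beta\pm x^\gamma$ gives

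$$|\hat H(\alpha)|\le EH\qquad(|\alpha|\le2d).\tag{1}$$

**Example :** Let $\Lambda_d(f)$ be the least $t$ for which some $(d+k)$-positive $H$ with $EH=1$ makes $(t-f)H$ $d$-positive. This is Lasserre's hierarchy [13] with the cutoff adjoined. It is a level set relaxation of size at most $2(n+1)^{d+k}$, in which $y=H$ and $y^x$ is the density of the point mass at $x$. For normalized $f$ we have $0\le\Lambda_d(f)\le1$, since each term is a square of degree at most $k$. The least $t$ exists by (1).

The next theorem removes the difficulty of unbounded coefficients. Part (i) is a form of Forster's scaling [6]. Part (ii) is the argument of Kiefer and Wolfowitz [11]; compare [3].

**Theorem 2 :** Let $G(x)$, $x\in\Omega_N$, be positive semidefinite of order $r$.

(i) There is $w\ge0$ with $Ew=1$ and $w(x)G(x)\preceq r\,E[wG]$ for all $x$.

(ii) There is a probability distribution $\nu$ with $G(x)\preceq r\,E_\nu G$ for all $x$.

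*Proof :* By compactness we may assume that every $G(x)$ is positive definite.

(i) The function $rE\ln w-\ln\det E[wG]$ of $w>0$ is invariant under scaling. On the simplex $Ew=1$ it tends to $-\infty$ at the boundary, so it has a maximum. There, with $\Sigma=E[wG]$, differentiation gives $w(x)\operatorname{tr}\Sigma^{-1}G(x)=r$. Hence $w(x)G(x)\preceq r\Sigma$.

(ii) Maximize $\ln\det\Sigma$, where $\Sigma=E_\nu G$. Moving $\nu$ toward the point mass at $x$ gives $\operatorname{tr}\Sigma^{-1}G(x)\le r$. Q.E.D.

## 3. *Noise and sums of squares*

The noise operator [17] is $T_sg(x)=E_\sigma\, g(x\sigma)$, where the $\sigma_i$ are independent signs of mean $e^{-s}$. These operators form a self-adjoint semigroup. They preserve $d$-positivity and, acting entrywise, positive semidefiniteness.

For a matrix function $A$ put $\|A\|_p=(E\operatorname{tr}(A^\top A)^{p/2})^{1/p}$, and let $\|A\|_\infty$ be its largest operator norm. Then $\|A\|_2^2=\sum_\beta|\hat A(\beta)|^2$, where $|\cdot|$ is the Frobenius norm. Noise does not increase these norms.

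**Lemma 1 :** Let $R$ be a random positive semidefinite matrix with finitely many values, and let $V=E[R^2]-(ER)^2$. Then $V\succeq0$ and $\operatorname{tr}V^2\le\frac14E\operatorname{tr}R^4$.

*Proof :* For symmetric $W$ we have $E(R-W)^2=V+(ER-W)^2$. The choice $W=ER$ shows that $V\succeq0$. The choice $W=(V/2)^{1/2}$ gives

$$\operatorname{tr}V^2\le E\operatorname{tr}V(R-W)^2=2E\sum_{i,j}p_{ij}\,w_i^2(r_j-w_i)^2 .$$

Here $w_i,r_j\ge0$ are the eigenvalues of $W$ and $R$, and $p_{ij}$ is the squared inner product of the corresponding unit eigenvectors. The matrix $(p_{ij})$ is doubly stochastic. Now $w^2(r-w)^2$ is at most $r^4/16$ if $r\ge w$, and at most $w^4$ otherwise. Hence $\operatorname{tr}V^2\le\frac18E\operatorname{tr}R^4+\frac12\operatorname{tr}V^2$. Q.E.D.

Thus $T_sB$ is the square of $T_s\sqrt B$ plus a positive semidefinite remainder of at most half the norm, however small $s$ is. The remainder can be treated in the same way. To make the squares have low degree without spending much noise on each repetition, we apply the noise in stages of roughly doubling length.

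**Theorem 3 :** Let $0<q\le\frac14$, $J=2^m$ with $m\ge1$, and $\lambda=q/(m+1)^2$. There are times $0<s_0<\dots<s_m$, with $s_j\le2^{j+1}q/J$, such that for every positive semidefinite matrix function $B$ on $\Omega_N$ there are positive semidefinite functions $F_0,\dots,F_m$ and a rectangular matrix function $U$ satisfying :

(i) $T_sB=T_{s-s_m}(U^\top U)+\sum_jT_{s-s_j}F_j$ for all $s\ge s_m$.

(ii) $\|F_j\|_2\le\theta_j\|B\|_2$, where $\theta_0=\frac12$ and $\theta_j=e^{-2^j}$ for $j\ge1$.

(iii) $\|U\|_2^2\le E\operatorname{tr}B$ and $\sum_\beta(1+\lambda)^{|\beta|}|\hat U(\beta)|^2\le e^{16J}E\operatorname{tr}B$.

*Proof :* Put $q_j=2^jq/J$ and $s_{-1}=0$, and define $s_j$ by $e^{-2(s_j-s_{j-1})}=1-q_j$. Then $s_j-s_{j-1}\le q_j$, which gives the bound on $s_j$. For each set $\alpha$ of indices define a linear operator by

$$K_{j,\alpha}\,x^\beta=\big(q_j^{|\alpha|}(1-q_j)^{|\beta\setminus\alpha|}\big)^{1/2}x^{\beta\setminus\alpha}\ \text{ if }\alpha\subset\beta,\qquad K_{j,\alpha}\,x^\beta=0\ \text{ otherwise}.$$

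Given $x$, noise of duration $s_j-s_{j-1}$ produces the coordinates $\sqrt{1-q_j}\,x_i+\sqrt{q_j}\,\zeta_i$, where the $\zeta_i$ are independent with mean 0 and variance 1. The value of a matrix function $A$ at this point is $\sum_\alpha\zeta^\alpha K_{j,\alpha}A(x)$. Therefore

$$T_{s_j-s_{j-1}}(A^\top A)=\sum_\alpha(K_{j,\alpha}A)^\top(K_{j,\alpha}A).\tag{2}$$

Call $\omega=(\alpha_0,\dots,\alpha_j)$ a *record*, and put $K_\omega=K_{j,\alpha_j}\cdots K_{0,\alpha_0}$. Consider the process which starts from a set $\beta$ and, at stage $i$, deletes each remaining element independently with probability $q_i$. Then $K_\omega x^\beta=\Pr_\beta(\omega)^{1/2}x^{\beta'}$, where $\omega$ lists the deleted sets and $\beta'$ is what remains. Since $\omega$ and $\beta'$ determine $\beta$, for any set $\mathcal W$ of records of a given length and any $a\ge1$,

$$\sum_{\omega\in\mathcal W}\sum_{\beta'}a^{|\beta'|}\,|\widehat{K_\omega A}(\beta')|^2=\sum_\beta|\hat A(\beta)|^2\,E_\beta\big[a^{|\beta'|}\,1_{\omega\in\mathcal W}\big].\tag{3}$$

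A record *passes* stage $j$ if $|\alpha_j|\le b_j=8\cdot2^j(j+1)^2$. Let $R=\sqrt B$. Let $F_j$ be the sum of $(K_\omega R)^\top K_\omega R$ over the records $(\alpha_0,\dots,\alpha_j)$ that fail for the first time at stage $j$. Let $U$ be the vertical stack of the matrices $K_\omega R$ over the records that pass all $m+1$ stages. Applying (2) one stage at a time gives (i). Taking mean traces gives the first part of (iii).

(ii) The records that fail at stage 0 have $\alpha_0\ne\emptyset$, so
$$0\preceq F_0\preceq T_{s_0}(R^2)-(T_{s_0}R)^2.$$
Apply Lemma 1 at each $x$ and average. This gives $\|F_0\|_2\le\frac12\|B\|_2$.

Now let $j\ge1$ and $u=1/(4j)$. Since $q_j=2q_{j-1}$, each element present before stage $j-1$ contributes a factor $1-2uq_{j-1}+(1-q_{j-1})q_ju\le1$ to the mean of $(1-2u)^{|\alpha_{j-1}|}(1+u)^{|\alpha_j|}$. So, for every $\beta$, the probability of passing stage $j-1$ and failing stage $j$ is at most $(1-2u)^{-b_{j-1}}(1+u)^{-b_j}$. The natural logarithm of this number is at most

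$$8\cdot2^j\big[j^2(u+2u^2)-(j+1)^2(u-u^2/2)\big]\le8\cdot2^j\big[-2ju+4j^2u^2\big]=-2^{j+1}.$$

Let $\mathcal K$ send $A$ to the stack of the $K_\omega A$ over the records that first fail at stage $j$. By (3), $\|\mathcal KA\|_2\le\theta_j\|A\|_2$. By (2), $(\mathcal KA)^\top\mathcal KA\preceq T_{s_j}(A^\top A)$, so $\|\mathcal KA\|_\infty\le\|A\|_\infty$. Both estimates also hold for complex $A$, with adjoints in place of transposes.

The Riesz–Thorin theorem for Schatten norms [18] says that a linear map of norm $a$ for $p=2$ and norm $b$ for $p=\infty$ has norm at most $\sqrt{ab}$ for $p=4$. Hence

$$\|F_j\|_2=\|\mathcal KR\|_4^2\le\theta_j\|R\|_4^2=\theta_j\|B\|_2 .$$

(iii) Let $u=(m+1)^{-2}$, so that $\lambda=qu$. Each element present before the last stage contributes a factor $q(1-u)+(1-q)(1+\lambda)\le1$ to the mean of $(1-u)^{|\alpha_m|}(1+\lambda)^{|\beta'|}$. So for the passing records and $a=1+\lambda$, the expectation in (3) is at most $(1-u)^{-b_m}\le e^{2ub_m}=e^{16J}$. Finally, $\|R\|_2^2=E\operatorname{tr}B$. Q.E.D.

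For a symmetric matrix $A$, let $\operatorname{neg}A$ be the least $a\ge0$ with $A+aI\succeq0$. This function is subadditive and positively homogeneous. For a list $S$ of $n$ distinct indices, let $x_S\in\Omega_n$ be the corresponding part of $x$. The next theorem says that a small matrix function can hardly distinguish a noisy $d$-positive function of randomly chosen variables from a nonnegative one.

**Theorem 4 :** Let $1\le d\le n\le N$, $N\ge2$ and $0<\tau\le1$. Let $H$ be $d$-positive on $\Omega_n$ with $|H|\le1$, and let $0\preceq B(x)\preceq I$ be a matrix function of order at most $r$ on $\Omega_N$. Then, for uniformly random $S$,

$$E_S\operatorname{neg}E_x\big[(T_\tau H)(x_S)\,B(x)\big]\le9r\left(\frac{16\,n\log^2N}{\tau N}\right)^{d/256}.$$

*Proof :* Put $\Gamma=\tau N/(16n\log^2N)$. The left side is at most 1, so we may assume $d\ln\Gamma\ge64$. Choose $J=2^m$ with $J\le(d\ln\Gamma)/32<2J$, and let $q=\tau/4$. Then $m\ge1$ and $m+1\le2\log N$, so $n/(\lambda N)\le1/\Gamma$.

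Define
$$\Phi(s)=\sup_A\,E_S\operatorname{neg}E_x[H(x_S)\,T_sA(x)],$$
where $A$ ranges over positive semidefinite functions of order at most $r$ with $\|A\|_2\le1$. Then $\Phi$ is nonincreasing and at most 1. Since $T_\tau$ is self-adjoint and $\|B\|_2\le\sqrt r$, the left side of the theorem is at most $\sqrt r\,\Phi(\tau)$.

Apply Theorem 3 to such an $A$, noting that $E\operatorname{tr}A\le\sqrt r$. For $s\ge s_m$, the first term of the decomposition contributes $E_x[H'(x_S)U^\top U]$, where $H'=T_{s-s_m}H$ is $d$-positive and $|H'|\le1$.

Write $U=U_1+U_2$, where $U_1$ contains the monomials with at most $d$ variables in $S$. Fixing the variables outside $S$ shows that $E_x[H'(x_S)U_1^\top U_1]\succeq0$. As $U^\top U-U_1^\top U_1=U^\top U_2+U_2^\top U_1$,

$$\operatorname{neg}E_x[H'(x_S)U^\top U]\le2\|U\|_2\|U_2\|_2 .$$

A monomial $x^\beta$ belongs to $U_2$ with probability at most
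$$\binom{|\beta|}{d+1}\Big(\frac nN\Big)^{d+1}\le(1+\lambda)^{|\beta|}\Big(\frac n{\lambda N}\Big)^{d+1}\le(1+\lambda)^{|\beta|}\,\Gamma^{-d}.$$

By Theorem 3(iii), the mean over $S$ of $2\|U\|_2\|U_2\|_2$ is thus at most $2\sqrt r\,e^{8J}\Gamma^{-d/2}$. This is at most $\eta=2\sqrt r\,\Gamma^{-d/4}$. Parts (i) and (ii) now give

$$\Phi(s)\le\eta+\sum_{j=0}^m\theta_j\,\Phi(s-s_j)\qquad(s\ge2q).$$

Let $\varphi_i=\Phi(2q+2iq/J)$ for integers $i\ge-J$. Then $\varphi_i\le\eta+\sum_j\theta_j\varphi_{i-2^j}$ for $i\ge0$. Moreover,
$$\sum_j\theta_j(4/3)^{2^j}\le\tfrac23+\sum_{j\ge1}\big(\tfrac4{3e}\big)^{2^j}<1,$$
and in particular $\sum\theta_j<\frac34$. The inequality $\varphi_i\le4\eta+(3/4)^i$ is trivial for $i\le0$, and it follows for all $i$ by induction. Therefore

$$\Phi(\tau)=\varphi_J\le8\sqrt r\,\Gamma^{-d/4}+e^{-J/4}\le9\sqrt r\,\Gamma^{-d/256}.$$

Q.E.D.

## 4. *Lower bounds for level set relaxations*

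To satisfy the cutoff we need a function $D$ such that Theorem 4 applies, with room to spare, to both $D$ and $(t-f)D$.

**Lemma 2 :** Given $k$ and $0<\varepsilon\le1$, there are $\tau\in(0,1]$ and $C_1$ with the following property. Let $f$ be a normalized instance on $n$ variables, let $k\le d\le n$, and let $t=\Lambda_d(f)+\varepsilon$. Then there is a normalized instance $f'$ on $n'$ variables, with $n\le n'\le C_1n$ and $\min f'=\min f$, and a function $D$ on $\Omega_{n'}$ such that

$$D=T_\tau H_1+\kappa,\qquad(t-f')D=T_\tau H_2+\kappa,$$

where $H_1,H_2$ are $d$-positive, $|H_i|\le1$, and $\kappa\ge(C_1n/d)^{-6d}$ is a constant.

*Proof :* Put $\eta=\varepsilon/(2\cdot8^k(6k+10))$ and $\rho=e^{-\tau}=1-\eta$.

We first spread the weights. The *load* $l_i$ of a variable is the total weight of the terms containing it, so $\sum l_i=k$. Replace variable $i$ by $\lfloor l_id/\eta\rfloor+1$ copies, and each term by its average over all choices of copies. The resulting instance $f'$ has $n'\le n+kd/\eta$ variables, and its loads, again written $l_i$, are at most $\eta/d$. Each value of $f'$ is an average of values of $f$, and $f'=f$ when all copies agree. So the minima are equal.

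Take a function attaining $\Lambda_d(f)$, carry it as a signed measure to the points where all copies agree, and discard its monomials of degree above $2(d+k)$. We obtain a $(d+k)$-positive $H$ on $\Omega_{n'}$ with $EH=1$ such that $(t-\varepsilon-f')H$ is $d$-positive. By (1),
$$|H|\le\sum_{j\le4d}\binom{n'}j\le e^d(n'/d)^{4d}.$$

Let $\sigma,\sigma'$ be independent vectors of independent signs of mean $\rho$, and put $\psi_i=(\rho+1/\rho)\sigma_i-1$. Then $E\psi_i=\rho^2$ and $E[\psi_i\sigma_i\sigma_i']=1$. Checking monomials shows that, for multilinear $h$ and $g$ and every $z\in\Omega_{n'}$,
$$E_{\sigma,\sigma'}[h(z\sigma\sigma')g(z\sigma\sigma')]=E_{\sigma,\sigma'}[h(z\psi)g(z\sigma\sigma')].$$
Take $h=t-f'$, multiply by $H(z)$ and average over $z$. Since $g$ is arbitrary, $D_0=T_{2\tau}H$ satisfies $D_0=T_\tau G_1$ and $(t-f')D_0=T_\tau G_2$, where

$$G_1=T_\tau H,\qquad G_2(x)=E_\sigma\big[H(x\sigma)\,(t-f'(x\sigma\psi))\big].$$

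Let $p$ have degree at most $d$, and put $\pi(\sigma)=E_z[H(z)p(z\sigma)^2]\ge0$. Then $E[G_1p^2]=E_\sigma\pi$. We claim that

$$E[G_2p^2]\ge\frac\varepsilon2E_\sigma\pi,\qquad E_\sigma\pi\ge e^{-d}\Big(\frac{\eta d}{4n'}\Big)^{2d}E[p^2].\tag{4}$$

For the first inequality, let $\chi_i$ be the indicator of $\sigma_i=-1$. We have $|\psi_i|\le4$ and $|\psi_i-1|\le\eta+5\chi_i$. So the absolute values of the coefficients of $f'(z\psi)-f'(z)$ sum to at most $8^k\sum_il_i(\eta+5\chi_i)$. For $|\alpha|\le k$, the identity $1\pm z^\alpha=\frac12(1\pm z^\alpha)^2$ gives $|E_z[H(z)z^\alpha p(z\sigma)^2]|\le\pi(\sigma)$. Since $(t-\varepsilon-f')H$ is $d$-positive,

$$E[G_2p^2]\ge E_\sigma\Big[\pi\cdot\Big(\varepsilon-8^kk\eta-5\cdot8^k\sum_il_i\chi_i\Big)\Big].$$

Factoring the Gram matrix of $H$ gives $\pi=|u|^2$, where $u(\sigma)$ is a vector polynomial of degree at most $d$. Let $E_i$ average over $\sigma_i$. As $E_\sigma\chi_i=\eta/2$,
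$$E_\sigma[\chi_i\pi]\le\eta E_\sigma\pi+2E_\sigma|u-E_iu|^2.$$
Expansion in the orthonormal product basis gives $\sum_iE_\sigma|u-E_iu|^2\le dE_\sigma\pi$. Hence $E_\sigma[\pi\sum l_i\chi_i]\le(k+2)\eta E_\sigma\pi$, and the first inequality follows from the choice of $\eta$.

For the second, let $a(s)\ge0$ be the mean of $\pi$ when the signs have mean $s\in[-1,1]$. This is a polynomial of degree at most $2d$, and $a(0)=E[p^2]$. For $\rho-\eta d/n'\le s\le\rho$, comparison of the product densities gives
$$a(s)\le(1+d/n')^{n'}a(\rho)\le e^da(\rho).$$
By Chebyshev's extremal property, a polynomial of degree at most $2d$ that is bounded by 1 on a subinterval of $[0,1]$ of length $l$ is bounded by $(4/l)^{2d}$ on $[0,1]$. This proves (4).

By (4), $G_1-\kappa_0$ and $G_2-\kappa_0$ are $d$-positive for $\kappa_0=\frac\varepsilon2e^{-d}(\eta d/4n')^{2d}$. Both are bounded in absolute value by $(3+8^k)e^d(n'/d)^{4d}$. Dividing them, together with $D_0$ and $\kappa_0$, by this bound gives $H_1,H_2,D$ and $\kappa$. Q.E.D.

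We can now prove the main theorem. No attempt has been made to improve its numerical constants.

**Theorem 5 :** Given $\mathcal P$ and $0<\varepsilon\le1$, there is a constant $C$ with the following property. Let $f$ be a normalized instance on $n$ variables, and let $k\le d\le n$. Every level set relaxation on $N\ge2$ variables of size

$$r\le N^{-k}\left[\frac N{C\,n\log^2N}\Big(\frac dn\Big)^{1536}\right]^{d/512}\tag{5}$$

has a normalized instance $g$ with $\min g=\min f$ and $v(g)\le\Lambda_d(f)+\varepsilon$.

*Proof :* Use the notation of Lemma 2. Since $r\ge1$, (5) gives $N\ge Cn\ge n'$ if $C\ge C_1$. With the matrices of Theorem 1(iii), form

$$G(x)=1\oplus P_0(x)\oplus\bigoplus_eP_e(x)\oplus Q(x),$$

which has order $\bar r\le(|\mathcal P|+3)N^kr$. Take $w$ from Theorem 2(i), and let $\Sigma=E[wG]$. On the range of $\Sigma$ define $B=w\,\Sigma^{-1/2}G\,\Sigma^{-1/2}$. Then $EB=I$, $0\preceq B\preceq\bar rI$, and $wG=\Sigma^{1/2}B\,\Sigma^{1/2}$.

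Apply Theorem 4 to $B/\bar r$ with $H_1$ and with $H_2$, and add. For some list $S$ of $n'$ indices, both numbers $\operatorname{neg}E_x[(T_\tau H_i)(x_S)B(x)]$ are at most

$$18\bar r^2\Big(\frac{16n'\log^2N}{\tau N}\Big)^{d/256}\le18(|\mathcal P|+3)^2\Big(\frac{16C_1}{\tau C}\Big)^{d/256}\Big(\frac dn\Big)^{6d}.$$

This is at most $\kappa/2$ if $C$ is large enough.

Let $g(x)=f'(x_S)$, with weights $c$, and let $\mu(x)=w(x)D(x_S)$. Since $EB=I$, Lemma 2 gives

$$E[\mu G]\succeq\tfrac\kappa2\Sigma,\qquad E[\mu\,(t-g)\,G]\succeq\tfrac\kappa2\Sigma .$$

The first diagonal entry shows that $E\mu>0$. So $y=E[\mu(x)y^x]/E\mu$ lies in $Y$, and

$$M(c,t,y)=\frac1{E\mu}\Big(E[\mu P_0]+\sum_ec_eE[\mu P_e]+E[\mu\,(t-g)\,Q]\Big)\succeq0 .$$

Hence $v(g)\le t$. Q.E.D.

The first two corollaries use the following theorem of Grigoriev [8] and Schoenebeck [19]. *For each $\varepsilon>0$ there are $a,\Delta>0$ such that, for all large $n$, there is a system of at most $\Delta n$ equations $x_ix_jx_l=\pm1$ on $\Omega_n$ with two properties. Every $x$ violates at least a fraction $\frac12-\varepsilon$ of them. Some $\lfloor an\rfloor$-positive $H$ with $EH=1$ has $E[H\phi_e]=0$ for the violation indicator $\phi_e$ of every equation.*

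Since $\phi_e=\phi_e^2$, the Cauchy–Schwarz inequality then gives

$$E[H\phi_ep]=0\qquad(\deg p\le an).\tag{6}$$

**Corollary 5.1 :** For each $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, every level set relaxation of MAX 3-XOR of size at most $2^{\delta N/\log^2N}$ has a normalized instance with $v(g)\le\varepsilon$ and $\min g\ge\frac12-\varepsilon$. The same holds for MAX 3-SAT with $\min g\ge\frac18-\varepsilon$.

*Proof :* Let $f$ be the average of the $\phi_e$. By (6), $\Lambda_d(f)=0$ for $d=\lfloor an/2\rfloor$. Take $n=\lfloor\gamma N/\log^2N\rfloor$, with $\gamma$ so small that the bracket in (5) is at least 2, and apply Theorem 5. For MAX 3-SAT, replace each equation by the four clauses that exclude its violating assignments. The normalized objective becomes $f/4$. Q.E.D.

**Corollary 5.2 :** There is $\delta>0$ such that, for large $N$, every level set relaxation of MAX CUT of size at most $2^{\delta N/\log^2N}$ has a normalized instance with $v(g)\le\min g-\delta$. In particular, every semidefinite lift of the cut polytope of the complete graph on $N$ vertices has size $2^{\Omega(N/\log^2N)}$.

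*Proof :* We use a local reduction, in the manner of [20]. Take the system above with $\varepsilon=\frac14$. Introduce a variable $x_0$, and for each equation $x_ix_jx_l=b_e$ introduce a variable $z_e$ and the quadratic form
$$h_e=\big(b_e(x_i+x_j+x_l)-x_0-2z_e\big)^2.$$
By symmetry we may take $x_0=1$. If the equation holds, one choice of $z_e$ gives $h_e=0$. Otherwise $h_e\ge4$.

Up to a constant, each cross term of $h_e$ is a positive multiple of an indicator $[u=u']$ or $[u\ne u']$. Replace each $[u\ne u']$ by $[u=u'']+[u''=u']$ with a new variable $u''$. This cannot lower the objective, and leaves it unchanged when $u''=-u$. After normalization we have a MAX CUT instance $f$ on $O(n)$ variables with
$$f\ge t_0+\gamma\cdot(\text{average of the }h_e),$$
where $\gamma$ is bounded below by a positive absolute constant. Equality holds for the indicated choices of $u''$. Thus $\min f\ge t_0+\gamma$.

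The indicated choices of $x_0$, $z_e$ and $u''$ can be written as $\pm1$-valued polynomials of degree at most 3 in $x$. After this substitution $h_e=\phi_eh_e$. Carry $H$ along the substitution as a signed measure. By (6), $\Lambda_d(f)\le t_0$ for $d=\lfloor an/7\rfloor$. Now apply Theorem 5 as before, with error $\varepsilon$ smaller than half the lower bound on $\gamma$. The last statement follows from Theorem 1(ii). Q.E.D.

**Corollary 5.3 :** Suppose that for all large $N$ there is a level set relaxation of size at most $N^a$ in which $\min g\ge b$ implies $v(g)\ge b'$ for normalized $g$. If $d>512(a+k)$, then $\min f\ge b$ implies $\Lambda_d(f)\ge b'$ for every normalized $f$ on $n\ge d$ variables.

*Proof :* For fixed $f$ and $\varepsilon$, (5) holds when $N$ is large. Hence $b'\le\Lambda_d(f)+\varepsilon$. Q.E.D.

## 5. *Level sets versus epigraphs*

We finally show that a level set relaxation cannot in general be replaced by an epigraph relaxation of comparable size. We need a version of Theorem 5 without the cutoff.

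**Theorem 6 :** Let $d,n,N,\tau$ be as in Theorem 4, let $H$ be $d$-positive on $\Omega_n$ with $EH=1$, and let $f$ be an instance on $n$ variables. For every epigraph relaxation of size $r$ on $N$ variables, some instance $g(x)=f(x_S)$ satisfies

$$v(g)\le\frac{E[H\,T_\tau f]+\kappa\max f}{1+\kappa},\qquad\text{where }\kappa=9r^2\max|H|\Big(\frac{16n\log^2N}{\tau N}\Big)^{d/256}.$$

*Proof :* Take $\nu$ from Theorem 2(ii) for $G(x)=P(y^x)$, and let $\Sigma=E_\nu G$. Apply Theorem 4 to $H/\max|H|$ and to $\Sigma^{-1/2}G\Sigma^{-1/2}/r$ on the range of $\Sigma$. This gives $S$ with $E[(T_\tau H)(x_S)G(x)]\succeq-\kappa\Sigma$. Hence
$$y=\frac{E[(T_\tau H)(x_S)\,y^x]+\kappa E_\nu y^x}{1+\kappa}$$
is feasible, and its objective value obeys the stated bound. Q.E.D.

Put $\xi_i=(1-x_i)/2$. For a nonempty set $S$ of indices, consider the MAX 2-SAT instance, with unit clauses allowed,

$$g_S=\sum_{i<j,\ i,j\in S}\xi_i\xi_j+\sum_{i\in S}(1-\xi_i).$$

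If $s=\sum_{i\in S}\xi_i$ and $h=(s-1)(s-2)/2$, then $g_S=h+|S|-1$. So $\min g_S=|S|-1$.

**Theorem 7 :**

(i) A linear level set relaxation of size $O(N^3)$ has $v(g_S)=\min g_S$ for every $S$.

(ii) There is $\delta>0$ such that, for large $N$, every epigraph relaxation of size at most $2^{N^\delta}$ has $v(g_S)\le\min g_S-\delta$ for some $S$.

*Proof :*

(i) Let $y$ be a linear functional on functions with $y(1)=1$, and let $y^x$ be evaluation at $x$. Impose $y(\xi^\alpha)\ge0$ for $|\alpha|\le3$, and $y(\xi^\alpha(t-f_c))\ge0$ for $|\alpha|\le1$.

Suppose $y$ is feasible for $g_S$ with $t=|S|-1-\gamma$, where $\gamma>0$. For $i\in S$, the function $\xi_ih$ is the sum of $\xi_i\xi_j\xi_l$ over the pairs $\{j,l\}\subset S\setminus\{i\}$. So $0\le y(\xi_ih)\le-\gamma\,y(\xi_i)$, which forces $y(\xi_i)=0$. Then $y(g_S)\ge|S|>t$, a contradiction.

(ii) Let $\gamma>0$ be a small absolute constant. Put $n=\lfloor N^{1/600}\rfloor$, $\tau=\gamma/n$ and $d=\lfloor\gamma\sqrt n\rfloor$, and regard $h$ as a function on $\Omega_n$. The number of coordinates changed by $T_\tau$ has mean at most $\gamma/2$ and second moment at most $\gamma$. Hence $|T_\tau h-h|\le\gamma(s+2)$.

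We claim that $T_\tau h+2\gamma$ is not of the form $|u|^2$ for a vector polynomial $u$ of degree at most $d$. The argument follows [9, 15]. Suppose it is, and let $u_0$ be the value of $u$ at $\xi=0$. The mean $a(s)$ of $\langle u,u_0\rangle$ over the points with $\sum\xi_i=s$ is a polynomial of degree at most $d$. It satisfies

$$a(0)=1+O(\gamma),\qquad a(1),\,a(2)=O(\sqrt\gamma),\qquad|a(s)|\le2s\quad(s=1,\dots,n).$$

So the polynomial $b(s)=(a(s)-a(0))/s$ has $|b|\le4$ on $\{1,\dots,n\}$, and $b(2)-b(1)\ge\frac14$. A polynomial whose values at $1,\dots,n$ lie in an interval of length $l$, and whose derivative reaches $c$ on $[1,n]$, has degree at least $\sqrt{c(n-1)/(c+l)}$; see [16]. Thus $d\ge\sqrt{(n-1)/33}$, which is false for small $\gamma$. This proves the claim.

The sums of squares of degree at most $d$ form a closed cone, because the trace of a Gram matrix equals the mean of the function it represents. By separation, some $d$-positive $H$ has $E[H(T_\tau h+2\gamma)]<0$. We may take $H$ of degree at most $2d$. By (1) we may then scale it so that $EH=1$ and $|H|\le(n+1)^{2d}$.

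In Theorem 6 we now have $\kappa\le9r^22^{-d}$ for large $N$. If $r\le2^{N^\delta}$ with $\delta<\min(\gamma,1/1200)$, then $\kappa n^2\to0$. So for large $N$ some $S$ satisfies

$$v(g_S)\le n-1+\frac{-2\gamma+\kappa n^2}{1+\kappa}\le\min g_S-\delta .$$

Q.E.D.

Two questions remain open here. One is whether the factor $\log^2N$ can be removed from Theorem 5. The other is whether Corollary 5.1 holds with $v(g)\le0$ in place of $v(g)\le\varepsilon$; our proof needs the positive error to pay for the noise.
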